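# Near-optimal inference on jumps in many nonparametric regressions with independent covariates and arbitrarily dependent errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how small a jump can be detected among $N$ nonparametric regressions observed for $T$ periods, when nothing is assumed about the dependence of the errors. Suppose that the regression functions lie in a known class of smoothness $s$ and that $N\ge T\log^4(NT)$. Suppose also that the covariates are independent of each other and of the errors, with time-invariant densities bounded above and below. If $\lambda_1,\dots,\lambda_T$ are the eigenvalues of the $T\times T$ second moment matrix of the errors, the boundary for a typical series is the solution of
$$\delta^{-1/s}=\sum_{k=1}^T\frac{\delta^2}{\lambda_k+\delta^2}.$$
A polynomial-time procedure, which does not know the eigenvalues, gives simultaneous confidence intervals that are valid for every error array. All but a vanishing fraction of them have this length. A matching lower bound holds for independent Gaussian series with any given serial covariance. The boundary can be polynomially smaller than the classical rate $T^{-s/(2s+1)}$, and smaller than $T^{-1/2}$. Under stronger conditions, and by exhaustive search, the gain from approximately low-rank errors extends to covariates that share latent factors.

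## 1. Introduction

Tests for jumps are increasingly applied to many related series at once. Consider
$$
Y_{jt}=f_j(X_{jt})+\gamma_j\mathbf 1\{X_{jt}\ge c_{0j}\}+e_{jt},\qquad j\in[N],\ t\in[T],\tag{1}
$$
where each series has its own covariate, continuous function $f_j$ and jump $\gamma_j$. Chen, Keilbar, Su and Wang (2023) study this problem with $N\gg T$ and strongly dependent errors. They extend the whitening by windowing principle of Hart (1996) to the cross section, and show that the maximum of the local linear statistics can be calibrated as if the series were independent. Their power guarantee concerns jumps of larger order than $T^{-2/5}$. Their dependence-aware refinement changes only the critical value.

Dependence can thus be ignored when controlling size. We ask what it does to power: how small a jump can any procedure find, and how does the answer depend on the errors?

Let $E$ be the $T\times N$ error matrix, and let $\lambda_1\ge\dots\ge\lambda_T$ be the eigenvalues of $EE^\top/N$. For smoothness $s>0$, define $\delta_*$ by
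$$
D(\delta)=\sum_{k=1}^T\frac{\delta^2}{\lambda_k+\delta^2},\qquad \delta_*^{1/s}D(\delta_*)=1.\tag{2}
$$
The solution is unique, is nondecreasing in each $\lambda_k$, and satisfies $\delta_*\ge T^{-s}$.

We make two contributions. First, for independent covariates and $N\ge T\log^4(NT)$, we show that $\delta_*$ is the detection boundary up to logarithms, whatever the spectrum. For white noise it is the classical rate, but in general it can be much smaller. With $s=2$, first-differenced white noise gives $T^{-2/3}$. Errors that are twice differentiable functions of a common bivariate latent variable give at most $T^{-6/5}$. In both cases the errors can have unit variance, so critical values alone cannot bring the usual local linear statistic down to these rates.

Second, we attain the boundary without a model for the errors. The useful directions of $\mathbb R^T$ must be learned from residuals. Residuals of the required accuracy, in turn, are available only once these directions are known. We resolve this by a cascade in which each group of series improves the fit of the next. The resulting intervals are valid without mixing, stationarity or moment conditions, even when the learned directions are poor.

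Three strands of literature are closely related. The first is nonparametric regression with dependent errors. Yang (2001) finds minimax rates under random design when the inverse error covariance has trace of order $T$. In that regime dependence does not improve the rate. The prewhitening methods of Xiao et al. (2003) and Su and Ullah (2006) improve variance constants. Equation (2) extends the entropy equation $\delta^{-1/s}=T\delta^2/\sigma^2$ (see Yang and Barron, 1999). At the other extreme it resembles results on recovery from noiseless random measurements (Hinrichs et al., 2021).

The second strand removes common factors from panels: see Pesaran (2006), Bai (2009) and Su and Jin (2012). Freeman and Weidner (2023) approximate smooth latent heterogeneity by a growing number of factors. Closest to our method are Avarucci and Zaffaroni (2019), who weight heterogeneous linear regressions by the inverse of a $T\times T$ residual covariance matrix. We use that idea without a factor structure and for nonparametric functions.

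The third strand is regression discontinuity analysis. We use the local randomization viewpoint of Lee (2008) and the bias-aware intervals of Armstrong and Kolesár (2018). Noack, Olma and Rothe (2021) show that covariate adjustments can reduce the asymptotic variance and remain valid when misspecified. Our filters have a similar robustness.

Section 2 describes the procedure, Section 3 states the theorems, Section 4 gives examples and Section 5 concludes. The proofs are in Appendices A and B.

*Notation.* Put $\ell=\log(NT)$. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. The restriction of a vector $a$ to an index set $W$ is $a_W$. The vector of ones is $\mathbf 1$, and $J=I-\mathbf 1\mathbf 1^\top/T$. For a function $v$, let $v(X)=(v(X_t))_{t\le T}$ and $\|v\|_*=\inf_{a\in\mathbb R}\|v-a\|_{L^2[0,1]}$. Positive constants $c,C$ depend only on $s$ and on $\kappa$ in Assumption 2. All results are for $T\ge T_0(s,\kappa)$.

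## 2. Model Setup and Test Procedure

### 2.1 Model Setup

In (1), let $X_{jt}\in[0,1]$ and $c_{0j}\in[1/4,3/4]$. The thresholds are known except in Corollary 1(iii). Write $\mu_j=f_j+\gamma_j\mathbf 1\{\cdot\ge c_{0j}\}$, and let $Y_j,X_j,e_j\in\mathbb R^T$ be the vectors belonging to series $j$. Latent variables that enter additively are included in $e_{jt}$.

### 2.2 Hypotheses and Estimators

The hypotheses of no jumps and of homogeneous jumps are
$$H_0^{(1)}:\gamma_1=\dots=\gamma_N=0,\qquad H_0^{(2)}:\gamma_1=\dots=\gamma_N.$$
We test both through simultaneous intervals.

Fix one series and drop the index $j$. A *filter* is an orthogonal projection $Q$ on $\mathbb R^T$ with $Q\mathbf 1=0$. Denote its rank by $m$.

For a bandwidth $b\le1/8$, the *window* is $[c_0-b,c_0+b)$, and $W$ is the set of times at which $X_t$ falls in it. Partition $[0,1]$ into the two halves of the window and further intervals with lengths in $[b,2b]$. Let $\mathcal V$ be the space of piecewise polynomials of degree at most $\lceil s\rceil$ on this partition. Define
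$$
\hat v\in\arg\min_{v\in\mathcal V}|Q(Y-v(X))|,\qquad \hat a=Q(Y-\hat v(X)),\qquad \hat\gamma=\hat v(c_0+)-\hat v(c_0-).
$$

To obtain an interval, decompose $\mathcal V=\mathcal V_{\rm out}\oplus\mathcal V_{\rm in}$. Functions in $\mathcal V_{\rm out}$ are constant on the window. Functions in $\mathcal V_{\rm in}$ are supported on the window and have integral zero.

Let $z$ be a vector of basis functions of $\mathcal V_{\rm in}$, orthonormal for the uniform distribution on the window, with $z_1(x)=\sqrt3(x-c_0)/b$ there. Then $|z(x)|\le C$. Put $\zeta=z(c_0+)-z(c_0-)$, so that $\zeta_1=0$.

Let $Z$ have rows $z(X_t)^\top$, and let $P$ be the projection onto $\operatorname{range}(Q)\cap\{v(X):v\in\mathcal V_{\rm out}\}^\perp$. Set
$$G=Z^\top PZ,\qquad \nu=\lambda_{\min}(G),\qquad \tau=\sum_{t\in W}Q_{tt}.$$
The interval is $[\hat\gamma-h,\hat\gamma+h]$, where
$$
h=\ell\Big\{\big(\nu^{-1}+\omega|(G^{-1}\zeta)_1|\big)|\hat a_W|+b^s\big(1+\sqrt{\tau/\nu}\big)\Big\}\tag{3}
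$$
if $\nu\ge\ell^2(1+\omega^2)$, and $h=\infty$ otherwise. We take $\omega=0$ for independent covariates, and $\omega=(Tb^3)^{1/2}$ for the dependent covariates of Section 3.5.

### 2.3 Test Procedure

Set $L=\lceil s\log_2T\rceil$, $\delta_k=2^{-k}$ and $b_k=(\delta_k/\ell)^{1/s}$.

**Algorithm 1.**

1. Give the series independent random labels. Each of $0,\dots,L-1$ has probability $\ell^{-2}$, and the remaining probability goes to $\infty$. Declare every series active, with residual $\hat u_j=JY_j$.
2. For $k=0,\dots,L-1$, carry out round $k$:
   - The pool $\mathcal P_k$ consists of the active series with label $k$. Compute
   $$M_k=J\Big(I+\frac1{N\delta_k^2}\sum_{i\in\mathcal P_k}\hat u_i\hat u_i^\top\Big)^{-1}J,$$
   and make the members of the pool inactive.
   - Let $w_1\ge\dots\ge w_T$ be the eigenvalues of $M_k$. Choose $m$ to maximize $mw_m$, and let $Q_k$ project onto the first $m$ eigenvectors. If $mb_{k+1}<\ell^5$, go to step 3.
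   - Fit every series with label greater than $k$ using $(Q_k,b_{k+1})$, and record its interval. An active series stays active if
   $$|\hat a_j|\le\ell^{-2}m\,b_{k+1}^{1/2}\,\delta_{k+1}.\tag{4}$$
   Its residual then becomes $\hat u_j=J(Y_j-\hat v_j(X_j))$.
3. For each series, report the shortest among its recorded intervals and $[-2,2]$. Denote the half-length by $h_j$.
4. Reject $H_0^{(1)}$ if some reported interval excludes zero. Reject $H_0^{(2)}$ if the reported intervals have empty intersection.

The algorithm needs $O(\log T)$ eigendecompositions of $T\times T$ matrices and $O(N\log T)$ least squares fits.

## 3. Main Theorems

### 3.1 Assumptions

**Assumption 1** (Smoothness). Each $f_j$ is continuous and $|\mu_j|\le1$. On every interval $\mathcal I$ lying on one side of $c_{0j}$, the function $\mu_j$ is uniformly within $|\mathcal I|^s$ of a polynomial of degree at most $\lceil s\rceil$.

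After rescaling $Y$, this covers any known Hölder ball of order $s$ on each side of the threshold. Derivatives may jump.

**Assumption 2** (Covariates). There is a $\sigma$-field $\mathcal G$ such that $E$ is $\mathcal G$-measurable and, given $\mathcal G$, the $X_{jt}$ are independent with densities $g_{jt}$ satisfying $\kappa\le g_{jt}\le1/\kappa$ on $[0,1]$. In addition, one of the following holds:

(i) $g_{jt}$ does not depend on $t$;

(ii) each $g_{jt}'$ is bounded by $1/\kappa$ and is Lipschitz with constant $1/\kappa$.

Case (i) covers covariates that are independent across series, i.i.d. over time and independent of the errors. Case (ii) lets the covariates depend on latent factors with arbitrary dynamics, and the errors may load on the same factors. The densities are unknown in both cases.

Except in Theorem 3.2, probabilities are conditional on $\mathcal G$. Thus $E$ is an arbitrary fixed matrix.

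### 3.2 The Optimal Rate

**Theorem 3.1** (Upper bound). *Let Assumptions 1 and 2(i) hold. For every error matrix $E$, the intervals of Algorithm 1 cover $\gamma_1,\dots,\gamma_N$ simultaneously with probability at least $1-(NT)^{-1}$. If $N\ge T\ell^4$, then*
$$\frac1N\sum_{j=1}^N\mathbb P\big(h_j>\ell^{11s+3}\delta_*\big)\le\frac C\ell .$$

Some exceptional series are unavoidable. If $T/2$ series have very large independent errors and the others have none, then $\delta_*\asymp T^{-s}$, but the jumps of the noisy series cannot be estimated.

To discuss power, take null functions $\mu_1,\dots,\mu_N$ and alternatives $\mu_1^*,\dots,\mu_N^*$. Write $\mathbb P_0$ for the law under the null functions. Write $\mathbb P_j$ for the law when only $\mu_j$ is replaced by $\mu_j^*$. The *average power* $N^{-1}\sum_j\mathbb P_j(\text{reject})$ is the power against a change in one randomly chosen series.

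**Theorem 3.2** (Lower bound). *Let the covariates be i.i.d. uniform and let $c_{0j}=1/2$. Let $e_1,\dots,e_N$ be independent $\mathcal N(0,\Sigma)$ vectors, independent of the covariates, where $\Sigma$ is any known covariance matrix. Compute $\delta_*$ from the eigenvalues of $\Sigma$, suppose that $\delta_*\le1$, and put $\rho=\delta_*/\ell^{s+1}$.*

*(i) For every test there are functions $\mu_j$ without jumps and $\mu_j^*$ with jumps $\rho$, all satisfying Assumption 1, such that*
$$\frac1N\sum_{j=1}^N\mathbb P_j(\text{reject})\le\mathbb P_0(\text{reject})+C\ell^{-1/2}.$$

*(ii) Suppose that intervals $\mathcal I_j$ each have coverage at least $1-\alpha$, uniformly under Assumption 1. Then, for some functions without jumps,*
$$\frac1N\sum_{j=1}^N\mathbb P_0(|\mathcal I_j|\ge\rho)\ge1-2\alpha-C\ell^{-1/2}.$$

**Remark 1** (The bounds match). The singular values of an $N\times T$ standard Gaussian matrix lie within $\sqrt T+x$ of $\sqrt N$ with probability at least $1-2e^{-x^2/2}$ (Vershynin, 2012, Corollary 5.35). For $N\ge T\ell^4$, the errors in Theorem 3.2 therefore satisfy $\Sigma/2\preceq EE^\top/N\preceq2\Sigma$ with probability tending to one. The two definitions of $\delta_*$ then agree up to a factor $2^s$.

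Now fix any profile $\lambda_1\ge\dots\ge\lambda_T$ with $\delta_*\le1$, and consider all error matrices whose eigenvalues are bounded by it. Taking $\Sigma=\operatorname{diag}(\lambda)/2$ shows that the minimax boundary over this class is (2), up to powers of $\ell$.

### 3.3 Validity and Power of the Tests

**Corollary 1.** *Let Assumption 2(i) hold and let $N\ge T\ell^4$. Suppose that all $\mu_j$ and $\mu_j^*$ satisfy Assumption 1, and put $\rho=5\ell^{11s+3}\delta_*$. In each of the following problems, the test described has size at most $(NT)^{-1}$ and average power at least $1-C/\ell$.*

*(i) Existence. The $\mu_j$ have no jumps, and each $\mu_j^*$ has a jump of size at least $\rho$. Use Algorithm 1.*

*(ii) Homogeneity. The $\mu_j$ have a common jump, and the jump of each $\mu_j^*$ differs from it by at least $\rho$. Use Algorithm 1.*

*(iii) Unknown thresholds. Let $\mu_j^*=f_j^*+\gamma_j^*\mathbf 1\{\cdot\ge c_{0j}\}$, with $|\gamma_j^*|\ge\rho$ and $c_{0j}$ unknown. Suppose that $\mu_j$ and $f_j^*$ are continuous and satisfy the approximation bound of Assumption 1 on all subintervals of $[0,1]$. Run Algorithm 1 with all thresholds set to $1/2$. For the series with label $\infty$, compute the intervals of every round at each point of a grid of mesh $T^{-2}$ in $[1/4,3/4]$. Reject if one of these excludes zero.*

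### 3.4 Key Intuition on the Role of Dependence

The vector $v(X_j)$ has independent coordinates. After centering, it spreads its energy evenly over all directions of $\mathbb R^T$. Dependent errors need not do so, and each direction in which they are small supplies an accurate random measurement of the regression function.

Suppose the function is known to accuracy $\delta$. Its unknown part adds noise of variance $\delta^2$ in every direction. A direction with error variance $\lambda_k$ is then worth $\delta^2/(\lambda_k+\delta^2)$ measurements. Accuracy $\delta$ requires about $\delta^{-1/s}$ coefficients, and (2) equates the two counts.

In Algorithm 1, residuals of accuracy $\delta$ yield a matrix $M_k$ whose trace is at least of order $D(\delta)$. As long as this sufficiently exceeds $\delta^{-1/s}$, most remaining series can be fitted to accuracy $\delta/2$. Condition (4) keeps poorly fitted series out of later pools.

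Validity has a separate source. Given the window memberships and the covariates outside the window, the positions inside it are independent, whatever the errors are.

### 3.5 Results for Dependent Covariates

Under Assumption 2(ii) we replace the cascade by a search. Let $\mathcal Q$ be a maximal $T^{-4}$-separated set, in operator norm, of filters of rank $\lceil T/4\rceil$. Let $\mathcal B$ be the set of dyadic bandwidths in $[4\ell^5/T,T^{-1/5}]$.

**Algorithm 2.**

1. Assign each series to a training set independently with probability $1/\ell$.
2. For each dyadic $\rho\in[T^{-2},1]$, choose $(Q,b)\in\mathcal Q\times\mathcal B$ to maximize the number of training series with $h\le\rho$.
3. Every other series reports the shortest among $[-2,2]$ and its intervals for the chosen pairs. Training series report $[-2,2]$.

**Theorem 3.3.** *Let Assumptions 1 and 2(ii) hold with $s\le2$. Suppose that $N\ge T^2\ell^6$, $\ell\le T^{1/10}$ and $\max_{j,t}|e_{jt}|\le T$. Let $\sigma^2$ be the average of the $\lceil T/2\rceil$ smallest $\lambda_k$, and suppose that $\sigma\le1$. Then the intervals of Algorithm 2 cover simultaneously with probability at least $1-(NT)^{-1}$, and*
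$$\frac1N\sum_{j=1}^N\mathbb P\Big(h_j>\ell^{13}\big\{(\sigma^2/T)^{s/(2s+1)}+T^{-s}\big\}\Big)\le\frac C\ell .$$

Theorem 3.2 with $\Sigma=\sigma^2I/2$ shows that this rate is optimal, up to logarithms, over the error matrices with a given bound on $\sigma$.

## 4. Examples

**Many factors.** Suppose that $E$ is a matrix of rank at most $T/2$ plus a remainder with mean square at most $\sigma^2$. The $\lceil T/2\rceil$ smallest eigenvalues then sum to at most $T\sigma^2$. Jensen's inequality gives $D(\delta)\ge\frac T2\,\delta^2/(2\sigma^2+\delta^2)$, and hence
$$\delta_*\le C\big\{(\sigma^2/T)^{s/(2s+1)}+T^{-s}\big\}.\tag{5}$$
The factors may have any strength, and their number need not be known. With no factors, (5) shows that errors with bounded mean square never make $\delta_*$ worse than the classical rate.

**Smooth latent variables.** Let $e_{jt}=H_j(U_t)$, where $U_t\in[0,1]^q$ is unobserved and the $H_j$ lie in a fixed Hölder ball of order $\beta$. Approximate each $H_j$ in a common space of piecewise polynomials of dimension at most $T/2$. This gives (5) with $\sigma=O(T^{-\beta/q})$, so
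$$\delta_*=O\big(T^{-s(1+2\beta/q)/(2s+1)}+T^{-s}\big).$$
The rate is faster than $T^{-1/2}$ when $s>1/2$ and $\beta/q>1/(4s)$.

**Differenced noise.** Let $e_{jt}=\eta_{jt}-\eta_{j,t-1}$ with i.i.d. standard normal $\eta_{jt}$. These errors satisfy the conditions of Chen et al. (2023). The eigenvalues of their covariance matrix are $4\sin^2\{k\pi/(2T+2)\}\asymp(k/T)^2$ for $k\in[T]$. Thus $D(\delta)\asymp T\delta$ for $1/T\le\delta\le1$, and
$$\delta_*\asymp T^{-s/(s+1)}.$$
By Theorems 3.1 and 3.2, this is the exact exponent for this model under uniform covariates, when $T\ell^4\le N$ and $N$ is polynomial in $T$.

## 5. Conclusion

In a wide panel with independent covariates, the spectrum of the errors determines the minimax detection boundary through (2), up to logarithms. The boundary is attained without estimating a dependence model, by intervals that remain valid for all errors.

Several questions remain open. We have not optimized the logarithmic factors, and the tuning is designed for the proofs rather than for moderate samples. The length bounds do not cover $N<T$. For dependent covariates we obtain the rate (5), not the full equation (2), and not in polynomial time. Finally, unlike Chen et al. (2023), we do not let the errors depend on the idiosyncratic part of the covariates.

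## Appendix A. Proofs of the Main Results

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $C(NT)^{-10}$. We intersect at most $(NT)^4$ such events.

For one series, let $v_0$ be the $L^2[0,1]$ projection of $\mu$ on $\mathcal V$, and put $r=\mu-v_0$. Projection on polynomials of fixed degree is bounded in the supremum norm, so $|r|\le Cb^s$. Consequently the jump of $v_0$ is within $Cb^s$ of $\gamma$.

Let $\psi$ be a vector of orthonormal basis functions of $\{v\in\mathcal V:\int v=0\}$. Under Assumption 2, the vectors $\xi_t=\psi(X_t)$ satisfy
$$
|\xi_t|^2\le C/b,\qquad cI\preceq\operatorname{Cov}(\xi_t)\preceq\mathbb E\,\xi_t\xi_t^\top\preceq CI.\tag{6}
$$

Call a nonrandom pair $(Q,b)$ *admissible* if $b\le1/8$ and $mb\ge\ell^5$. Under Assumption 2(ii), we also require $m\ge T/4$, $b\le T^{-1/5}$ and $\ell\le T^{1/10}$. The following four lemmas are proved in Appendix B.

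**Lemma A.1** (Design). *Let $b\ge1/T$, and let $\Xi$ have independent rows $\xi_t^\top$ satisfying (6). Let $0\preceq M\preceq I$ be nonrandom, with trace $m$. Then w.o.p.:*

*(i) $\|M^{1/2}(\Xi-\mathbb E\Xi)\|^2\le C\ell^2(m+1/b)$;*

*(ii) if $mb\ge\ell^5$, then $\sum_tM_{tt}\xi_t\xi_t^\top\preceq CmI$;*

*(iii) if $mb\ge\ell^5$ and $M$ is a projection, then $\Xi^\top M\Xi\succeq cmI$.*

In particular, for an admissible pair, w.o.p.
$$|Qv(X)|^2\ge cm\|v\|_*^2\quad\text{for all }v\in\mathcal V.\tag{7}$$

**Lemma A.2** (Coverage). *For an admissible pair, $|\hat\gamma-\gamma|\le h$ w.o.p.*

**Lemma A.3** (Length). *For an admissible pair, with probability at least $1-C/\ell$,*
$$h\le C\ell^2\Big(\frac{|Qe|}{m\sqrt b}+b^s\Big).$$

**Lemma A.4** (Accuracy of the fit). *Under Assumption 2(i), for an admissible pair, w.o.p.*
$$|\hat a|\le|Qe|+C\sqrt m\,b^s,\qquad \|\hat v-v_0\|_*\le C\Big(\frac{\ell|\hat a|}{m\sqrt b}+b^s\Big).$$

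Lemmas A.2–A.4 do not use the bound $|\mu|\le1$.

### A.1 Proof of Theorem 3.1

Given the labels, $M_k$ and $Q_k$ depend only on series with labels at most $k$. They are therefore independent of the covariates of every series fitted in round $k$. Coverage follows from Lemma A.2 and a union bound.

If $\ell^{11s+1}\delta_*>1$, the length bound follows from $h_j\le2$. Otherwise let $k_*$ be the largest $k$ with $\delta_k\ge\ell^{11s+1}\delta_*$. Since $\delta_*\ge T^{-s}$, we have $k_*<L$. Since $D$ is nondecreasing,
$$b_kD(\delta_k)\ge\ell^{-1/s}(\delta_k/\delta_*)^{1/s}\ge\ell^{11}\qquad(k\le k_*).\tag{8}$$

*Step 1: active series have accurate residuals.* Let $j$ be active at the start of round $k\le k_*$, and write $\hat u_j=J(e_j+\Delta_j)$. For $k\ge1$ we have $\Delta_j=(v_0-\hat v_j)(X_j)+r(X_j)$, at bandwidth $b_k$. Condition (4) and Lemma A.4 give $\|\hat v_j-v_0\|_*\le\delta_k$ w.o.p.

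Let $0\preceq M\preceq I$ satisfy $M\mathbf 1=0$, and suppose that $M$ is independent of $X_j$ given the labels. Under Assumption 2(i), $M$ annihilates the mean of $v(X_j)$ for every fixed function $v$. Apply Lemma A.1(i) to the first term of $\Delta_j$, and inequality (F2) of Appendix B to the second. This gives, w.o.p.,
$$|M\Delta_j|^2\le C\ell^2\delta_k^2(\operatorname{tr}M+1/b_k).\tag{9}$$
For $k=0$ we have $\Delta_j=\mu_j(X_j)$, and (9) follows from (F2) alone.

*Step 2: the trace of $M_k$ is large.* Put $\delta=\delta_k$ and
$$M_*=\delta^2J\big(JEE^\top J/N+\delta^2I\big)^{-1}J,\qquad m_*=\operatorname{tr}M_*.$$
Centering does not increase singular values, so $m_*\ge D(\delta)-1$. Diagonalizing gives $\sum_{i=1}^N|M_*e_i|^2\le N\delta^2m_*$.

By the Chernoff bound, $|\mathcal P_k|\le2N/\ell^2$ w.o.p. Hence (8) and (9) give $\sum_{i\in\mathcal P_k}|M_*\hat u_i|^2\le CN\delta^2m_*$. The Cauchy–Schwarz inequality for the trace on $\mathbf 1^\perp$ yields
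$$
m_*^2\le\operatorname{tr}M_k\cdot\Big(\operatorname{tr}M_*^2+\frac1{N\delta^2}\sum_{i\in\mathcal P_k}|M_*\hat u_i|^2\Big)\le Cm_*\operatorname{tr}M_k .
$$
Since $b_{k+1}\asymp b_k$, we conclude that
$$b_{k+1}\operatorname{tr}M_k\ge c\ell^{11}.\tag{10}$$

*Step 3: $M_k$ shrinks most residuals.* For a set $\mathcal P$ of series active at the start of round $k$, let $M^{\mathcal P}$ be the matrix formed from $\mathcal P$ as in the algorithm. Call an active $j\notin\mathcal P$ *exceptional for* $\mathcal P$ if
$$|M^{\mathcal P}\hat u_j|^2>\ell^4\delta^2\operatorname{tr}M^{\mathcal P}.$$

For $j\in\mathcal P$, put $p_j=\hat u_j^\top M^{\mathcal P}\hat u_j/(N\delta^2)$. The Sherman–Morrison formula gives
$$M^{\mathcal P\setminus j}\hat u_j=\frac{M^{\mathcal P}\hat u_j}{1-p_j},\qquad \operatorname{tr}M^{\mathcal P\setminus j}\ge\operatorname{tr}M^{\mathcal P}.$$
Diagonalizing gives
$$\sum_{j\in\mathcal P}p_j\le T,\qquad\sum_{j\in\mathcal P}|M^{\mathcal P}\hat u_j|^2\le N\delta^2\operatorname{tr}M^{\mathcal P}.$$
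Thus, for every $\mathcal P$, at most $2T+4N/\ell^4\le6N/\ell^4$ members $j$ are exceptional for $\mathcal P\setminus j$.

We transfer this count to non-members by a sampling argument of the kind used by Cohen et al. (2015). Condition on all the data and on which series carry each label below $k$. The active set and its residuals are then fixed. Each active series joins $\mathcal P_k$ independently, with a common probability of at least $\ell^{-2}$. Whether $j$ is exceptional for $\mathcal P_k\setminus j$ is independent of whether $j\in\mathcal P_k$. The expected number of exceptional non-members is therefore at most $6N/\ell^2$.

*Step 4: the other series stay active.* Let $j\notin\mathcal P_k$ be active and not exceptional. By (9) and (10),
$$|M_ke_j|^2\le C\ell^4\delta^2\operatorname{tr}M_k.$$
The choice of $m$ implies $w_i\le mw_m/i$ for every $i$, so $m\ge mw_m\ge\operatorname{tr}M_k/(2\ell)$. Also $|Q_ke_j|\le|M_ke_j|/w_m$. Together with (10), these bounds give
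$$
mb_{k+1}\ge\ell^5,\qquad\frac{|Q_ke_j|}{m\sqrt{b_{k+1}}}\le C\ell^{-5/2}\delta_k.\tag{11}
$$
The first inequality does not involve $j$, and it shows that the algorithm does not stop in this round. By Lemma A.4, condition (4) holds w.o.p., so $j$ stays active.

*Step 5: conclusion.* Let $\mathcal A_j$ be the event that $j$ has label $\infty$, round $k_*$ is reached, and (11) holds at $k=k_*$. There are at most $C\ell$ rounds. The expected number of series that have a finite label, or are exceptional in some round, is therefore at most $CN/\ell$. Hence
$$\frac1N\sum_{j=1}^N\mathbb P(\mathcal A_j^c)\le C/\ell.\tag{12}$$
The event $\mathcal A_j$ depends only on the labels, the fixed matrix $E$ and the data of the other series. Conditionally on these, Lemma A.3 gives
$$h_j\le C\ell\,\delta_{k_*}\le\ell^{11s+3}\delta_*$$
on $\mathcal A_j$, with probability at least $1-C/\ell$. ∎

### A.2 Proof of Corollary 1

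The size bounds follow from Lemma A.2 and a union bound. If $k_*$ does not exist, no alternative satisfies Assumption 1, and there is nothing to prove about power.

Otherwise $\mathcal A_j$ has the same probability under $\mathbb P_j$ as under $\mathbb P_0$. By (12) and Lemma A.3, series $j$ has half-length at most $\rho/5$ under $\mathbb P_j$, except with average probability $C/\ell$. Together with coverage, this proves (i).

For (ii), apply Theorem 3.1 under $\mathbb P_j$. By Markov's inequality, some other series also has half-length at most $\rho/5$, with probability at least $1-C/\ell$. When both intervals cover, they are disjoint.

For (iii), with probability at least $1-C/T$ no $X_{jt}$ lies between $c_{0j}$ and the nearest grid point. The data then coincide with those of the model whose threshold is that grid point. Apply the argument for (i) to this model. ∎

### A.3 Proof of Theorem 3.2

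*The prior.* Put $K=\lceil\ell\delta_*^{-1/s}\rceil$ and $w=1/(2K)$. Fix an even $C^\infty$ function $\phi$ supported on $[-1,1]$, with $0\le\phi\le\phi(0)=1$. Define
$$
\phi_0(x)=\phi\Big(\frac{x-1/2}{w}\Big)\mathbf 1\{x\ge1/2\},\qquad \phi_i(x)=\phi\Big(\frac{2x}w-2i+1\Big)\quad(1\le i<K).
$$
These functions live on disjoint intervals of length $w$. They have the same distribution of values under Lebesgue measure. The columns $\Phi_i=\phi_i(X_j)$ of the $T\times K$ matrix $\Phi$ are therefore exchangeable, although only $\phi_0$ has a jump.

Draw $\xi_{ji}$ independently from $\mathcal N(0,\rho^2)$, and set
$$\mu_j=\sum_{i\ge1}\xi_{ji}\phi_i,\qquad\mu_j^*=\mu_j+\rho\phi_0.$$
Since $K\le2\ell T$, all coefficients are at most $C\rho\sqrt\ell\le C\ell^{-1/2}w^s$ in absolute value, with probability at least $1-1/\ell$. Assumption 1 then holds. To see this, use a Taylor polynomial on intervals shorter than $w$, and the zero polynomial on longer ones.

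*The distance between the mixtures.* The mixtures of $\mathbb P_0$ and $\mathbb P_j$ differ only in series $j$. Suppose first that $\Sigma$ is invertible, and put
$$\Gamma_i=\Sigma+\rho^2\sum_{i'\ne i}\Phi_{i'}\Phi_{i'}^\top,\qquad x_i=\rho^2\Phi_i^\top\Gamma_i^{-1}\Phi_i.$$
Given $X_j$, the two laws of $Y_j$ are $\mathcal N(0,\Gamma_0)$ and $\mathcal N(\rho\Phi_0,\Gamma_0)$. Their total variation distance is at most $\min(1,\sqrt{x_0})$.

Let $F=\rho\Sigma^{-1/2}\Phi$, with singular values $s_i(F)$. By the Sherman–Morrison formula,
$$\sum_{i=0}^{K-1}\frac{x_i}{1+x_i}=\sum_i\frac{s_i(F)^2}{1+s_i(F)^2}.$$
By the Eckart–Young theorem, the right side is at most $\operatorname{rank}(F-F')+\|F'\|_F^2$ for any matrix $F'$.

Choose $F'=\rho\Pi\Sigma^{-1/2}(\Phi-\mathbb E\Phi)$, where $\Pi$ projects onto the eigenvectors of $\Sigma$ with $\lambda_k>\rho^2$. The matrix $\mathbb E\Phi$ has rank one. The rows of $\Phi$ are independent and have norm at most one. Therefore
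$$
\mathbb E\sum_{i=0}^{K-1}\frac{x_i}{1+x_i}\le1+\sum_k\min\Big(1,\frac{\rho^2}{\lambda_k}\Big)\le1+2D(\rho)\le\frac{3K}\ell .
$$
Exchangeability gives $\mathbb E\{x_0/(1+x_0)\}\le3/\ell$. The two mixtures are thus within $(6/\ell)^{1/2}$ in total variation. For singular $\Sigma$, apply the same bound to $\Sigma+\epsilon I$ and let $\epsilon\downarrow0$, using monotone convergence of $x_0$.

*Conclusion.* Conditioning the prior on Assumption 1 changes probabilities by $O(1/\ell)$. Averaging over $j$ and choosing a suitable realization of the prior proves (i). Under the null mixture, $\mathcal I_j$ contains both $0$ and $\rho$ with probability at least $1-2\alpha-C\ell^{-1/2}$. The same averaging proves (ii). ∎

### A.4 Proof of Theorem 3.3

Given the training set, the chosen pairs are independent of the covariates of the other series. Coverage follows from Lemma A.2.

The span of the $\lceil T/2\rceil$ lowest eigenvectors of $EE^\top$ contains the range of a filter of rank $\lceil T/4\rceil$. Since $|e_j|\le T^{3/2}$, a nearest element $Q^*\in\mathcal Q$ satisfies
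$$\frac1N\sum_j|Q^*e_j|^2\le2T(\sigma^2+T^{-6}).$$
Choose $b^*\in\mathcal B$ of order $\max\{(\sigma^2/T)^{1/(2s+1)},\ell^5/T\}$. This is possible because $s\le2$ and $\sigma\le1$.

By Markov's inequality and Lemma A.3, the pair $(Q^*,b^*)$ gives $h\le C\ell^{5/2}(b^*)^s$, apart from an expected number $CN/\ell$ of series. Round this bound up to a dyadic number $\rho$. Then $\rho$ is at most the bound claimed in the theorem. If $\rho>1$, the claim follows from $h_j\le2$.

Otherwise, let $\mathcal F(Q,b)$ be the set of series with $h>\rho$, and let $\mathcal T$ be the training set. A volume argument gives $|\mathcal Q|\le(3T^4)^{T^2}$. Conditionally on the data, Hoeffding's inequality shows that
$$\Big||\mathcal F(Q,b)\cap\mathcal T|-|\mathcal F(Q,b)|/\ell\Big|\le N/\ell^2\quad\text{for all }(Q,b),$$
except with probability $\exp(CT^2\log T-2N/\ell^4)\le C/\ell$. The chosen pair therefore fails on at most $|\mathcal F(Q^*,b^*)|+2N/\ell$ series. Adding the training series, whose expected number is $N/\ell$, completes the proof. ∎

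## Appendix B. Proofs of the Technical Lemmas

We use three standard inequalities.

**(F1)** (Tropp, 2012, Theorem 1.6.) Let $S_t$ be independent centered matrices with dimensions at most $CT$ and $\|S_t\|\le B$. Suppose that $\|\sum\mathbb ES_tS_t^\top\|$ and $\|\sum\mathbb ES_t^\top S_t\|$ are at most $V$. Then w.o.p. $\|\sum S_t\|\le C(\sqrt{V\ell}+B\ell)$.

**(F2)** (Rudelson and Vershynin, 2013, Theorem 1.1.) Let $\eta$ have independent centered coordinates bounded by $B$, and let $A$ be nonrandom. Then w.o.p.
$$|\eta^\top A\eta-\mathbb E\eta^\top A\eta|\le CB^2(\sqrt\ell\|A\|_F+\ell\|A\|).$$
Applying this to $A^\top A$ gives $|A\eta|\le CB(\|A\|_F+\sqrt\ell\|A\|)$ for rectangular $A$.

**(F3)** (de la Peña and Montgomery-Smith, 1995.) Let $\xi_t$ be independent, with independent copies $\xi_t'$. For functions $F_{tu}$ with values in a normed space,
$$\mathbb P\Big(\Big\|\sum_{t\ne u}F_{tu}(\xi_t,\xi_u)\Big\|\ge x\Big)\le C\,\mathbb P\Big(C\Big\|\sum_{t\ne u}F_{tu}(\xi_t,\xi_u')\Big\|\ge x\Big).$$

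### B.1 Proof of Lemma A.1

By (6), the dimension of $\xi_t$ is at most $C/b$. Let $\bar\Xi=\Xi-\mathbb E\Xi$, with rows $\bar\xi_t^\top$. Let $A$ have columns $A_t$ and satisfy $\|A\|\le1$ and $\|A\|_F^2\le m$. Apply (F1) to $A\bar\Xi=\sum_tA_t\bar\xi_t^\top$, with $V=C(m+1/b)$ and $B=Cb^{-1/2}$. This gives
$$\|A\bar\Xi\|^2\le C(\ell m+\ell^2/b).\tag{13}$$
Taking $A=M^{1/2}$ proves (i).

By (F1), both $\sum_tM_{tt}\xi_t\xi_t^\top$ and $\sum_tM_{tt}\bar\xi_t\bar\xi_t^\top$ are within $C(\sqrt{m\ell/b}+\ell/b)=o(m)$ of their means. This proves (ii). It also shows that the second sum is at least $cmI$.

For (iii), replace $M$ by the projection onto the part of its range orthogonal to the columns of $\mathbb E\Xi$. This can only decrease $\Xi^\top M\Xi$, and it lowers the rank by at most $C/b\le m/2$. Now $\Xi^\top M\Xi=\bar\Xi^\top M\bar\Xi$. The diagonal part of this sum is at least $cmI$, as above.

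For the remaining part, put $M^\circ=M-\operatorname{diag}(M)$. Let $U=M^\circ\bar\Xi'$, where $\bar\Xi'$ is an independent copy of $\bar\Xi$. By (13), $\|U\|^2\le C\ell m$, and also $\|U\|_F^2\le C\|U\|^2/b$. Conditionally on $U$, apply (F1) to $\bar\Xi^\top U$ with $V=C\|U\|^2/b$ and $B=C\|U\|b^{-1/2}$. Then
$$\|\bar\Xi^\top M^\circ\bar\Xi'\|\le C\ell^{3/2}\sqrt{m/b}\le Cm/\ell .$$
By (F3), the same bound holds w.o.p. for $\bar\Xi^\top M^\circ\bar\Xi$. ∎

### B.2 Proof of Lemma A.2

Write $v_0=v_{\rm out}+z^\top\theta$, and let $\hat\theta$ be the corresponding coefficient of $\hat v$. Split $r(X)=r_{\rm in}+r_{\rm out}$ according to whether $t\in W$, and put $a=P(e+r_{\rm out})$. We need only consider the event $\nu\ge\ell^2(1+\omega^2)$. Partitioned least squares gives
$$
\hat\theta-\theta=G^{-1}Z^\top(a+Pr_{\rm in}),\qquad\hat a=a+Pr_{\rm in}-PZ(\hat\theta-\theta).\tag{14}
$$

Condition on $W$ and $(X_t)_{t\notin W}$. Then $P$, $a$ and $\tau$ are fixed, and the $X_t$ with $t\in W$ are independent. Also $|W|\le CTb$ w.o.p. We first bound the conditional means of $Z^\top a$ and $Pr_{\rm in}$.

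Under Assumption 2(i), the $X_t$ with $t\in W$ are identically distributed. The matrix $P$ annihilates the indicator vector of $W$, so both means vanish.

Under Assumption 2(ii), the variable $u=(X_t-c_0)/b$ has density $1/2+\beta_tu+O(b^2)$ on $[-1,1]$, with $|\beta_t|\le Cb$. The first coordinate of $z(X_t)$ therefore has mean $O(b)$, and the others have mean $O(b^2)$. Since $r$ integrates to zero over the window, $r(X_t)$ has mean $O(b^{s+1})$.

Use the Cauchy–Schwarz inequality for the means, recalling that $Tb^5\le1$ in case (ii). Use (F2) for the centered parts. In both cases, w.o.p.,
$$
\begin{gathered}
|(Z^\top a)_1|\le C(\sqrt\ell+\omega)|a_W|,\qquad|(Z^\top a)_i|\le C\sqrt\ell\,|a_W|\quad(i>1),\\
|Pr_{\rm in}|\le Cb^s(\sqrt\tau+\sqrt\ell+\omega)\le Cb^s(\sqrt\tau+\sqrt\nu).
\end{gathered}\tag{15}
$$

By (14), (15) and the lower bound on $\nu$,
$$|PZ(\hat\theta-\theta)|\le\nu^{-1/2}|Z^\top a|+|Pr_{\rm in}|\le\tfrac12|a_W|+|Pr_{\rm in}|.$$
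Hence $|a_W|\le2|\hat a_W|+4|Pr_{\rm in}|$. Using (14) and (15) again,
$$
|\zeta^\top(\hat\theta-\theta)|\le C\Big(\frac{\sqrt\ell}\nu+\omega|(G^{-1}\zeta)_1|\Big)|a_W|+\frac{C|Pr_{\rm in}|}{\sqrt\nu}.
$$
The factor in parentheses is at most $C\nu^{-1/2}$. We may therefore replace $|a_W|$ by $|\hat a_W|$ after changing $C$. Finally, $|\hat\gamma-\gamma|\le|\zeta^\top(\hat\theta-\theta)|+Cb^s$. Comparison with (3) gives $|\hat\gamma-\gamma|\le C\ell^{-1/2}h\le h$. ∎

### B.3 Proof of Lemma A.3

*Step 1: the design quantities.* The space $\mathcal V_{\rm in}$ is orthogonal in $L^2[0,1]$ to $\mathcal V_{\rm out}$, which contains the constants. Thus (7) gives
$$\theta^\top G\theta=\min_{v\in\mathcal V_{\rm out}}|Q(Z\theta+v(X))|^2\ge cmb|\theta|^2.$$
So $\nu\ge cmb$, and admissibility implies $\nu\ge\ell^2(1+\omega^2)$. By (F1), $\tau\le Cmb$ w.o.p.

Under Assumption 2(ii) we also need to bound $(G^{-1}\zeta)_1$. Condition as in B.2. For $t\in W$, the vector $z(X_t)$ has mean $O(b)$ and covariance $I+O(b)$. With $\tau_P=\sum_{t\in W}P_{tt}$, inequality (F2) and polarization give
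$$\|G-\tau_PI\|\le C\big(Tb^2+\sqrt{\ell Tb}\big).$$
In particular $\tau_P\ge cTb$. Since $\zeta_1=0$, the first coordinate of the identity $\tau_PG^{-1}\zeta=\zeta-(G-\tau_PI)G^{-1}\zeta$ yields
$$\omega|(G^{-1}\zeta)_1|\le C\omega\Big(b+\sqrt{\ell/(Tb)}\Big)\Big/\nu\le C\sqrt\ell/\nu.$$
In both cases, therefore, w.o.p.
$$h\le C\ell\Big(\frac{\sqrt\ell\,|\hat a_W|}{mb}+b^s\Big).\tag{16}$$

*Step 2: a fit that is independent of $W$.* It remains to show that the window carries only about a fraction $b$ of the squared residual. Generate $X_t$ from independent variables $X_t'$, $X_t''$ and $\epsilon_t$. Here $X_t'$ has the law of $X_t$ conditioned outside the window, and $X_t''$ has its law conditioned inside. The variable $\epsilon_t=\mathbf 1\{t\in W\}$ is Bernoulli with mean $\pi_t\le Cb$. Set $X_t=X_t''$ if $\epsilon_t=1$, and $X_t=X_t'$ otherwise.

Let $\mathcal U$ consist of the functions in $\mathcal V$ that vanish on the window and have integral zero. Put $y=Q(e+r(X'))$. Let $v'$ minimize $|y-Qv(X')|$ over $v\in\mathcal U$, and put $a'=y-Qv'(X')$. Outside the window, every element of $\mathcal V$ equals an element of $\mathcal U$ plus a constant. Hence
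$$\sum_ta_t'=0,\qquad\sum_ta_t'\psi(X_t')=0.\tag{17}$$

Put $R=|Qe|+\sqrt m\,b^s$. We have $|Qr(X')|\le C\sqrt m\,b^s$ w.o.p. This follows from (F2) in case (i), and from $m\ge T/4$ in case (ii). Consequently $|a'|$ and $|Qv'(X')|$ are at most $CR$.

An orthonormal basis of $\mathcal U$, evaluated at $X_t'$, satisfies (6). Lemma A.1(ii) and (iii) then give, w.o.p.,
$$\sum_tQ_{tt}v'(X_t')^2\le Cm\|v'\|_*^2\le CR^2.\tag{18}$$
In case (ii), Lemma A.1(ii) with $M=I$ also gives $|v'(X')|\le CR$.

*Step 3: comparison of the two fits.* Define
$$d_t=\epsilon_t\{r(X_t'')-r(X_t')+v'(X_t')\},\qquad S=\sum_t\epsilon_ta_t'\{\psi(X_t'')-\psi(X_t')\}.$$
Then $Q\{Y-(v_0+v')(X)\}=a'+Qd$. By (17), $S=\sum_ta_t'\psi(X_t)$.

Let $\Pi$ project onto $\{Qv(X):v\in\mathcal V\}$. We have $\hat a=(I-\Pi)(a'+Qd)$, and (7) gives $|\Pi a'|\le C|S|/\sqrt m$. Therefore
$$|\hat a_W|\le|a_W'|+|Qd|+C|S|/\sqrt m.\tag{19}$$

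Condition on a value of $X'$ satisfying the bounds of Step 2. Then $\mathbb E|a_W'|^2\le CbR^2$. The $d_t$ are independent, and so are the summands of $S$. By (18) and (6),
$$\operatorname{tr}\operatorname{Cov}(Qd)\le CbR^2,\qquad\operatorname{tr}\operatorname{Cov}(S)\le CR^2.$$

In case (i), $\pi_t=\pi$ and the law of $X_t''$ do not depend on $t$. Then $\mathbb ES=0$ by (17), and $Q\,\mathbb Ed=\pi Q(v'-r)(X')$ has norm at most $CbR$. In case (ii), direct bounds give $|\mathbb ES|\le C\sqrt{Tb}\,R\le C\sqrt{mb}\,R$ and $|\mathbb Ed|\le CbR$.

Since $1/m\le b$, the right side of (19) has conditional second moment at most $CbR^2$ in both cases. By Markov's inequality, $|\hat a_W|\le C\sqrt{\ell b}\,R$ with probability at least $1-C/\ell$. Substituting into (16) proves the lemma. ∎

### B.4 Proof of Lemma A.4

Let $\Pi$ be as in B.3. Then
$$\hat a=(I-\Pi)Q(e+r(X)),\qquad Q(\hat v-v_0)(X)=\Pi Q(e+r(X)).$$
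Since $Q\mathbf 1=0$, (F2) gives $|Qr(X)|\le C\sqrt m\,b^s$ w.o.p. This proves the first claim.

The sum $\sum_t(Qe)_t\psi(X_t)$ has mean zero, because $\mathbf 1^\top Qe=0$. By (F1), its norm is at most $C\ell|Qe|/\sqrt b$. With (7), this yields
$$|\Pi Qe|\le\frac{C\ell|Qe|}{\sqrt{mb}}\le\tfrac12|Qe|.$$
It follows that $|Qe|\le2|\hat a|+C\sqrt m\,b^s$. Applying (7) once more,
$$
\|\hat v-v_0\|_*\le\frac{C}{\sqrt m}\big(|\Pi Qe|+|Qr(X)|\big)\le C\Big(\frac{\ell|\hat a|}{m\sqrt b}+b^s\Big).\qquad∎
$$
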